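\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bV}{\overline{V}}
\DeclareMathOperator{\adj}{adj}

\title{A Short Proof of a Corrected Stability Test for Undesirable Equilibria\\
in the CLF-CBF Quadratic Program Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic program that combines a control Lyapunov function (CLF) with control
barrier functions (CBFs) can create equilibrium points on the boundary of the safe
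set. The main theorem of Reis and Aguiar (arXiv:2402.08027) classifies these points
by the sign of a quadratic form. We show that the theorem is false as stated: one
family of planar linear systems contradicts each of its three assertions. We then
give a short, self-contained proof of a corrected theorem in the same setting, namely
control-affine systems with sufficiently smooth data, disjoint unsafe sets, and a
drift that does not increase the CLF. At a boundary equilibrium other than the CLF
minimum, where the input acts on the active barrier, stability is decided by the
roots of one determinant, unless the rightmost root is on the imaginary axis. When
the input matrix has full row rank, a suitably weighted quadratic form certifies
asymptotic stability and, if it is symmetric, instability. The proof writes the
closed loop as an implicit equation and differentiates it once along the boundary.
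\end{abstract}

\section{Introduction}

A safety-critical controller has to bring the state to a target while keeping it out
of an unsafe region. The quadratic program (QP) of \cite{Ames2014} encodes the first
goal as a relaxed CLF inequality and the second as a hard CBF inequality. Where the
two goals conflict, the system may come to rest away from the target. Whether such a
point traps nearby trajectories is a question about its stability.

In \cite{RAT2021}, these equilibria were identified, and a curvature condition for
their asymptotic stability was proved for the integrator. In \cite{Tan2024}, the QP
was modified so as to remove the undesirable interior equilibria and some of those on
the boundary. For the remaining ones, Reis and Aguiar \cite[Theorem~3]{RA2024} stated
a stability test for general control-affine systems, and \cite[Theorem~3]{RCA2025}
restated it for several active barriers. Both arguments differentiate the
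Karush--Kuhn--Tucker (KKT) multipliers, assemble the full closed-loop Jacobian, and
study a Lyapunov equation in an adapted basis.

For safety filters, where the QP has no CLF constraint, the Jacobian at undesirable
equilibria is computed in \cite{Chen2024}, and the role of the internal dynamics of a
barrier is studied in \cite{Choi2025}. For linear systems with affine barriers,
\cite[Corollary~1]{Mousavi2026} expresses the spectrum of a filtered mode through a
bordered determinant. That result is the closest antecedent of our test.

Our aim is a simpler proof of \cite[Theorem~3]{RA2024}. That statement is false, so
it cannot be proved in its printed form, and what we prove is a correction. The
contributions are the following.
\begin{enumerate}[label=\roman*)]
\item We prove a stability test for boundary equilibria other than the CLF minimum
with $L_gh_i\neq0$, under the assumptions of \cite{RA2024} with their smoothness
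requirements made explicit (Theorem~\ref{thm:main}). The input matrix may have any
rank. The proof needs no formula for the derivatives of the multipliers or for the
closed-loop Jacobian. It uses only the KKT conditions and textbook Lyapunov theory.
\item We refute each assertion of the printed theorem. We also show that the weight
and the symmetry hypothesis in our quadratic test cannot be dropped, and that the
data of the test cannot decide the critical case (Section~\ref{sec:examples}).
\item For quadratic CLFs and CBFs, we recover the criterion of \cite{RA2024} for
driftless full-rank systems outside the critical case, and give a replacement for
planar linear systems with a nonsingular pencil at the equilibrium
(Section~\ref{sec:compat}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}

We write $\nabla V$ and $H_V$ for the gradient and Hessian of $V$, and
$L_fV=\nabla V^\tr f$, $L_gV=\nabla V^\tr g$ for its Lie derivatives. For a symmetric
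matrix $G\ge0$, let $\langle v,w\rangle_G=v^\tr Gw$ and $\|v\|_G^2=v^\tr Gv$. The
adjugate of $M$ is $\adj M$, the conjugate transpose of $v$ is $v^*$, and
$e_1,\dots,e_n$ is the standard basis. Orthogonal complements are Euclidean.

We use Lyapunov's indirect method in the following form
\cite[Theorems~4.6 and~4.7, and their proofs]{Khalil}. Let $\dot y=\phi(y)$ be of
class $C^1$ with $\phi(0)=0$. If $\frac{\partial\phi}{\partial y}(0)$ has an
eigenvalue with positive real part, the origin is unstable. If all its eigenvalues
have negative real part, there is a positive definite quadratic form $W$ with
$\nabla W^\tr\phi<0$ for all small $y\neq0$.

\subsection{The CLF-CBF Controller}

The plant is $\dot x=f(x)+g(x)u$, with $x\in\R^n$ and $u\in\R^m$, and we put
$G=gg^\tr$. The CLF $V$ vanishes at $x_0$, is positive elsewhere, and satisfies
\begin{equation}\label{eq:clf}
\inf_u\,[L_fV+L_gV\,u]\le-\gamma(V)
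\end{equation}
for a class $\mathcal K$ function $\gamma$. The safe set is the intersection of the
sets $\cC_j=\{h_j\ge0\}$, $j=1,\dots,N$. Each CBF $h_j$ satisfies
$\sup_u[L_fh_j+L_gh_j\,u]\ge-\alpha(h_j)$ on $\cC_j$, where $\alpha:\R\to\R$ is
locally Lipschitz and strictly increasing, with $\alpha(0)=0$. For a fixed $p>0$, the
feedback $u^\star(x)$ is obtained from
\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{u,\delta}\quad&\tfrac12\|u\|^2+\tfrac12p\,\delta^2\\
\text{s.t.}\quad&\nabla V^\tr(f+gu)+\gamma(V)\le\delta,\\
&\nabla h_j^\tr(f+gu)+\alpha(h_j)\ge0,\qquad j=1,\dots,N,
\end{aligned}
\end{equation}
and the closed loop is $\dot x=f_{cl}(x):=f+gu^\star$. The cost is strictly convex and
the constraints are affine. Hence a feasible pair $(u,\delta)$ is the minimizer
exactly when
\begin{equation}\label{eq:kkt}
u=g^\tr\Big(-\lambda_0\nabla V+\sum_{j=1}^N\lambda_j\nabla h_j\Big),
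\qquad p\,\delta=\lambda_0,
\end{equation}
for multipliers $\lambda_0,\dots,\lambda_N\ge0$ that vanish for every inactive
constraint.

\begin{assum}[Disjointness]\label{as:disjoint}
The sets $\{h_j\le0\}$ are pairwise disjoint.
\end{assum}

\begin{assum}[Drift]\label{as:drift}
$L_fV\le0$.
\end{assum}

\begin{assum}[Smoothness]\label{as:smooth}
Near the equilibrium $x_e$ under study, $f,g$ are $C^1$ and $V,h_j$ are $C^2$. The
function $\gamma$ is $C^1$ near $V(x_e)$.
\end{assum}

These assumptions are in force throughout. The first is Assumption~2 of
\cite{RA2024}. The second covers both the strict inequality of Assumption~3 there and
the driftless case. The third is implicit in \cite{RA2024}, whose test involves the
corresponding derivatives. We do not require $\alpha$ to be differentiable.

\section{Existence of Boundary Equilibrium Points}

\begin{defn}
Following \cite{RA2024}, let $\bV(x)=\int_0^{V(x)}\gamma(\tau)\,d\tau$ and
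\begin{equation}\label{eq:fi}
f_i(x,\lambda)=f+\lambda\,G\nabla h_i-p\,\gamma(V)\,G\nabla V
=f+G\nabla(\lambda h_i-p\bV).
\end{equation}
The Jacobian of $f_i$ in $x$, at fixed $\lambda$, is denoted by $J_{f_i}$.
\end{defn}

The characterization below is known \cite{RAT2021,Tan2024,RA2024}. We prove it because
we also need the multipliers to be strictly positive.

\begin{prop}[Boundary Equilibria]\label{prop:eq}
A point $x_e\neq x_0$ with $h_i(x_e)=0$ is a closed-loop equilibrium if and only if
$f_i(x_e,\lambda_e)=0$ for some $\lambda_e\ge0$. In that case only the CLF constraint
and the $i$-th CBF constraint are active at $x_e$, and their multipliers
$\lambda_0=p\gamma(V(x_e))$ and $\lambda_i=\lambda_e$ are both positive.
\end{prop}

\begin{proof}
When $f+gu=0$, the constraints of \eqref{eq:qp} read $\delta\ge\gamma(V)$ and
$\alpha(h_j)\ge0$. So at an equilibrium, the $i$-th CBF constraint is active and, by
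Assumption~\ref{as:disjoint}, the others are inactive. Also
$\lambda_0=p\delta\ge p\gamma(V)>0$, so the CLF constraint is active and
$\lambda_0=p\gamma(V)$. By \eqref{eq:kkt}, $f_i(x_e,\lambda_i)=f_{cl}(x_e)=0$.
Conversely, if $f_i(x_e,\lambda_e)=0$ with $\lambda_e\ge0$, these multipliers satisfy
the KKT conditions and give zero velocity.

Suppose that $\lambda_e=0$. Multiplying $f_i(x_e,0)=0$ by $\nabla V^\tr$ gives
$L_fV=p\gamma(V)\|L_gV\|^2$. Assumption~\ref{as:drift} then forces $L_fV=0$ and
$L_gV=0$ at $x_e$, contrary to \eqref{eq:clf}.
\end{proof}

\section{Stability of Boundary Equilibrium Points}

Fix an equilibrium $x_e\neq x_0$ with $h_i(x_e)=0$ and $L_gh_i(x_e)\neq0$, and put
\[
a=\nabla h_i(x_e),\qquad b=\nabla V(x_e),\qquad J=J_{f_i}(x_e,\lambda_e),
\qquad T=\{a\}^\perp .
\]
Let $\Sigma$ be a small piece of the hypersurface $\{h_i=0\}$ around $x_e$. It lies in
the safe set, and its tangent space at $x_e$ is $T$. Theorem~3 of \cite{RA2024}
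makes three assertions:
\begin{enumerate}[label=(C\arabic*)]
\item if $v^\tr Jv>0$ for some $v\in T$, then $x_e$ is unstable;
\item if $v^\tr Jv\le0$ for all $v\in T$, then $x_e$ is stable;
\item if $v^\tr Jv<0$ for all nonzero $v\in T$, then $x_e$ is asymptotically stable.
\end{enumerate}
We first prove the correct test and then give the counterexamples.

\subsection{The Corrected Test}

The main simplification is to substitute the active CLF constraint into the dynamics
and to leave the CBF multiplier as an unknown function.

\begin{lem}[Implicit Closed Loop]\label{lem:implicit}
Near $x_e$, the QP is feasible and
\begin{equation}\label{eq:implicit}
\big(I_n+p\,G\nabla V\nabla V^\tr\big)f_{cl}=f_i\big(x,\lambda(x)\big),
\qquad \nabla h_i^\tr f_{cl}=-\alpha(h_i),
\end{equation}
where $\lambda(x_e)=\lambda_e$. Both $f_{cl}$ and $\lambda$ are Lipschitz near $x_e$,
and their restrictions to $\Sigma$ are $C^1$.
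\end{lem}

\begin{proof}
In \eqref{eq:kkt}, set $\lambda_j=0$ for $j\neq0,i$, and choose
$(\lambda_0,\lambda_i)$ so that the CLF constraint and the $i$-th CBF constraint are
equalities. This is a linear system with right-hand side
$(L_fV+\gamma(V),\,-L_fh_i-\alpha(h_i))$. Its matrix is the Gram matrix of the vectors
$(-L_gV,\,p^{-1/2})$ and $(L_gh_i,\,0)$, which are independent because $L_gh_i\neq0$.
All its entries are $C^1$, apart from the term $\alpha(h_i)$, which is Lipschitz and
vanishes on $\Sigma$. So the solution has the stated regularity.

At $x_e$, this solution is the pair of multipliers in Proposition~\ref{prop:eq}. By
continuity, both stay positive nearby and the other constraints stay inactive. Thus
the KKT conditions hold, and
\[
f_{cl}=f+\lambda_iG\nabla h_i-\lambda_0G\nabla V,\qquad
\lambda_0=p\delta=p\big(\nabla V^\tr f_{cl}+\gamma(V)\big).
\]
Substituting the second identity into the first gives the first equation of
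\eqref{eq:implicit}, with $\lambda=\lambda_i$. The second equation is the active CBF
constraint.
\end{proof}

Let the columns of $R$ be an orthonormal basis of $T$. In the local $C^2$ coordinates
$y=R^\tr(x-x_e)$ and $z=h_i(x)$, the closed loop is a cascade,
\begin{equation}\label{eq:cascade}
\dot y=\phi(y,z),\qquad \dot z=-\alpha(z).
\end{equation}
Thus $\Sigma$ is locally invariant and carries the $C^1$ \emph{boundary dynamics}
$\dot y=\phi(y,0)$. If these are unstable, so is $x_e$. For the other direction we
use a standard fact about cascades (cf.\ \cite{Vidyasagar}), whose proof we include.

\begin{lem}[Reduction to the Boundary]\label{lem:cascade}
If a $C^1$ positive definite function $W(y)$ satisfies $\nabla W^\tr\phi(y,0)<0$ for
all small $y\neq0$, then $x_e$ is asymptotically stable.
\end{lem}

\begin{proof}
Restrict $y$ to a small closed ball, and take $c>0$ below the minimum of $W$ on its
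boundary. For $0<c'\le c$, compactness gives $r(c')>0$ such that $\dot W$ is bounded
above by a negative constant on $\{c'\le W\le c,\ |z|\le r(c')\}$. Since $|z|$ does
not increase, the neighborhood $\{W\le c,\ |z|\le r(c)\}$ is forward invariant. It can
be made arbitrarily small, so $x_e$ is stable. A trajectory in it has $z\to0$. For
each $c'$, it therefore eventually satisfies $|z|\le r(c')$, after which it enters
$\{W\le c'\}$ and stays there. Hence $y\to0$.
\end{proof}

\begin{thm}[Stability of Boundary Equilibria]\label{thm:main}
Under Assumptions~\ref{as:disjoint}--\ref{as:smooth}, let $x_e\neq x_0$ be a
closed-loop equilibrium with $h_i(x_e)=0$ and $L_gh_i(x_e)\neq0$. With $G$ evaluated
at $x_e$, define
\begin{equation}\label{eq:chi}
E=I_n+p\,Gbb^\tr,\qquad
\chi(s)=\det\begin{bmatrix}sE-J&-Ga\\ a^\tr&0\end{bmatrix}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $\chi$ has a root with positive real part, then $x_e$ is unstable. If all
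roots of $\chi$ have negative real part, then $x_e$ is asymptotically stable.
\item If $G>0$ and $v^\tr G^{-1}Jv<0$ for all nonzero $v\in T$, then $x_e$ is
asymptotically stable.
\item If $G>0$, the bilinear form $w^\tr G^{-1}Jv$ is symmetric on $T$, and
$v^\tr G^{-1}Jv>0$ for some $v\in T$, then $x_e$ is unstable.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\cA v$ and $\ell(v)$ be the derivatives at $x_e$ of $f_{cl}|_\Sigma$ and
$\lambda|_\Sigma$ in the direction $v\in T$. Differentiate \eqref{eq:implicit} along
$\Sigma$. The derivatives of the factors in front of $f_{cl}$ drop out, because
$f_{cl}(x_e)=0$. What remains is
\begin{equation}\label{eq:key}
E\cA v=Jv+\ell(v)\,Ga,\qquad a^\tr\cA v=0\qquad(v\in T).
\end{equation}
So $\cA$ maps $T$ to $T$, and it is the linearization of the boundary dynamics. By the
indirect method and Lemma~\ref{lem:cascade}, $x_e$ is unstable if $\cA$ has an
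eigenvalue with positive real part, and asymptotically stable if $\cA$ is Hurwitz.

(i) We show that the eigenvalues of $\cA$ are exactly the roots of $\chi$, extending
$T$, $\cA$ and $\ell$ to complex scalars. If $\cA v=sv$ with $v\neq0$, then
$(v,\ell(v))$ is in the kernel of the matrix in \eqref{eq:chi}. Conversely, let
$(v,\mu)\neq0$ be in that kernel. Then $v\in T$, and $v\neq0$ because $Ga\neq0$. By
\eqref{eq:key}, the vector $w=sv-\cA v\in T$ satisfies $Ew=(\mu-\ell(v))Ga$. This says
that $w=G\xi$ with $\xi=(\mu-\ell(v))a-p(b^\tr w)b$. Since $a^\tr w=0$,
\[
0\le\xi^*G\xi=\xi^*w=-p\,|b^\tr w|^2\le0 .
\]
Hence $w=G\xi=0$, that is, $\cA v=sv$.

(ii), (iii) The matrix $M=G^{-1}E=G^{-1}+p\,bb^\tr$ is symmetric and positive
definite. Multiplying \eqref{eq:key} by $w^\tr G^{-1}$ with $w\in T$ removes $\ell$:
\[
\langle w,\cA v\rangle_M=w^\tr G^{-1}Jv\qquad(v,w\in T).
\]
In case (ii), $\|v\|_M^2$ is a strict Lyapunov function for $\dot v=\cA v$, so $\cA$
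is Hurwitz. In case (iii), $\cA$ is self-adjoint for $\langle\cdot,\cdot\rangle_M$ and
is not negative semidefinite, so it has a positive eigenvalue.
\end{proof}

\begin{rem}[What survives of the printed theorem]\label{rem:sym}
The symmetry in (iii) is automatic if $n=2$. It also holds if $f=-G\nabla U$ near
$x_e$ for a $C^2$ function $U$, and in particular for driftless systems. Indeed, then
$f_i=G\nabla(\lambda h_i-U-p\bV)$. For $G(x_e)>0$ this gradient vanishes at
$(x_e,\lambda_e)$, so
\begin{equation}\label{eq:hess}
G^{-1}J=\lambda_eH_{h_i}-H_U-pH_{\bV}.
\end{equation}
If $G(x_e)$ is a positive multiple of $I_n$, then (ii) is exactly (C3), and (iii) is
(C1) in the symmetric case. For the integrator, (ii) contains
\cite[Theorem~2]{RAT2021}.
\end{rem}

\begin{rem}[Related arguments]
The separation of a decaying normal direction from the tangent directions is already
present in \cite{RAT2021,RA2024}, and $E^{-1}$ is the matrix $\mathcal P_V$ in the
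Jacobian formula of \cite{RCA2025}. With $E=I_n$, \eqref{eq:chi} is the determinant of
\cite{Mousavi2026} for one active constraint. The proof above is short because
\eqref{eq:implicit} is differentiated without being solved.
\end{rem}

\subsection{Counterexamples}\label{sec:examples}

\paragraph{Example 1.}
Take $n=m=2$, $N=1$, $p=1$ and $\gamma(s)=\alpha(s)=s$. For
$\varepsilon\in\{-1,0,1\}$ and $k\in\{0,1\}$, put $\beta=5+\varepsilon$,
$\theta=x_2+2\beta$, and
\[
V=\tfrac12\big(x_1^2+4x_1x_2+5x_2^2\big),\quad
h_1=x_1-5\beta+\tfrac12\theta^2,\quad
g=\begin{bmatrix}1&\varepsilon\\0&1\end{bmatrix},\quad
f=-k\,G\nabla V .
\]
The plant is linear. Since $g$ is invertible and $\nabla h_1$ never vanishes, the CLF
and CBF inequalities hold on all of $\R^2$. The origin is safe, as
$h_1(0)=\beta(2\beta-5)>0$. For $k=0$ the system is driftless. For $k=1$ we have
$L_fV<0$ off the origin, so all the assumptions of \cite{RA2024} hold.

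At $x_e=(5\beta,-2\beta)$ we have $h_1=0$, $a=e_1$ and $b=\beta e_1$, so $T$ is
spanned by $e_2$. Here $f_1=G\big(\lambda\nabla h_1-(k+V)\nabla V\big)$. By
Proposition~\ref{prop:eq}, $x_e$ is an equilibrium with $\lambda_e=\kappa\beta$, where
$\kappa=k+V(x_e)>0$. Using $b^\tr e_2=0$ and $e_2^\tr G=[\,\varepsilon\ \ 1\,]$, we get
\[
Je_2=\kappa\,G\begin{bmatrix}-2\\ \varepsilon\end{bmatrix},\qquad
e_2^\tr Je_2=-\kappa\varepsilon,\qquad
e_2^\tr G^{-1}Je_2=\kappa\varepsilon .
\]

The true behavior can be read from the boundary dynamics. Along the boundary curve
$x(\theta)=x_e+(-\theta^2/2,\theta)$,
\[
V(x(\theta))=V(x_e)-\tfrac{\varepsilon}{2}\theta^2-\theta^3+\tfrac18\theta^4 .
\]
Multiplying the first equation of \eqref{eq:implicit} by $x'(\theta)^\tr G^{-1}$ gives
\begin{equation}\label{eq:theta}
\dot\theta=-\rho(\theta)\,\frac{d}{d\theta}V(x(\theta)),\qquad
\rho=\frac{k+V}{x'^{\,\tr}\big(G^{-1}+\nabla V\nabla V^\tr\big)x'}>0 .
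\end{equation}
Thus $\dot\theta=\rho\,(\varepsilon\theta+3\theta^2-\tfrac12\theta^3)$ near $\theta=0$.
For $\varepsilon=0$ and $\varepsilon=1$, $\dot\theta>0$ for all small $\theta>0$, so
$x_e$ is unstable. For $\varepsilon=-1$, Lemma~\ref{lem:cascade} applies with
$W=\theta^2$. Each of (C1)--(C3) therefore fails:
\begin{center}
\begin{tabular}{c|c|l|l}
$\varepsilon$&$e_2^\tr Je_2$&prediction of \cite{RA2024}&actual behavior\\ \hline
$-1$&$\kappa$&unstable, by (C1)&asymptotically stable\\
$0$&$0$&stable, by (C2)&unstable\\
$1$&$-\kappa$&asymptotically stable, by (C3)&unstable
\end{tabular}
\end{center}
The rows $\varepsilon=\pm1$ show that the weight $G^{-1}$ is needed. They also
contradict \cite[Theorem~3]{RCA2025}, which contains (C1) and (C2) as a special case.

\paragraph{Example 2.}
In Example~1 with $\varepsilon=0$, add $-\tfrac15\theta^3+\tfrac1{50}\theta^4$ to
$h_1$. This changes none of $h_1(0)$, $a$, $b$, $G$, $\lambda_e$ and $J$. On the new
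boundary, $V=V(x_e)+\tfrac{17}{40}\theta^4+O(\theta^5)$, and \eqref{eq:theta} still
holds. By Lemma~\ref{lem:cascade} with $W=\theta^2$, the equilibrium is now
asymptotically stable. Hence no test based on these data can settle the case left open
by Theorem~\ref{thm:main}(i).

\paragraph{Example 3.}
Take $n=m=3$, $N=1$, $g=I_3$, $p=2/9$, $\gamma(s)=\alpha(s)=s$, and
\[
f=-x+(0,\,2x_3,\,-2x_2),\quad V=\tfrac12\|x\|^2,\quad
h_1=\tfrac12\big((x_1-2)^2+\tfrac12x_2^2+\tfrac1{12}x_3^2-1\big).
\]
Then $L_fV=-\|x\|^2$, and $x_e=3e_1$ is an equilibrium with $a=e_1$ and
$\lambda_e=6$. The matrices $E$ and $J$ preserve $T=\operatorname{span}\{e_2,e_3\}$,
with $E|_T=I_2$ and
\[
J|_T=\begin{bmatrix}1&2\\-2&-3/2\end{bmatrix},\qquad
\chi(s)=s^2+\tfrac12s+\tfrac52 .
\]
So $x_e$ is asymptotically stable, although $G=I_3$ and $e_2^\tr Je_2>0$. The symmetry
hypothesis in Theorem~\ref{thm:main}(iii) cannot be dropped.

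\begin{rem}
The argument in \cite{RA2024} fails at three points. It concludes instability from a
single direction in which a positive definite quadratic form increases, which can also
happen for a Hurwitz matrix. It lets that form depend on the direction being tested.
Finally, it concludes stability from a semidefinite linearization.
\end{rem}

\section{Consequences for CLF Compatibility}\label{sec:compat}

In \cite{RA2024}, the stability test is used to design CLFs that are
\emph{compatible} with a barrier, meaning that $x_0$ is the only stable equilibrium.
The setting there is
\[
\bV=\tfrac12(x-x_0)^\tr H_{\bV}(x-x_0),\qquad
h_i=\tfrac12\big(\nu^\tr H_{h_i}\nu-1\big),\qquad \nu=x-c_i,
\]
with constant positive definite Hessians, and two classes of systems are considered.

For driftless systems with $G>0$, let $P(\lambda)=\lambda H_{h_i}-pH_{\bV}$. By
\eqref{eq:hess}, $G^{-1}J=P(\lambda_e)$. Theorem~\ref{thm:main} shows that $x_e$ is
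asymptotically stable if $P(\lambda_e)$ is negative definite on $T$, and unstable if
it has a positive direction in $T$. This confirms \cite[Theorem~4(iv)]{RA2024} for
this class, except when the form on $T$ is negative semidefinite and singular.

For linear systems $\dot x=A(x-x_0)+Bu$, we have $f_i=P(\lambda)\nu-w$, where now
\[
P(\lambda)=A+BB^\tr(\lambda H_{h_i}-pH_{\bV}),\qquad
w=(pBB^\tr H_{\bV}-A)(c_i-x_0).
\]
Thus $J=P(\lambda_e)$, and its sign on $T$ must be replaced by the roots of $\chi$.
In the plane, the corrected test can be read from the Q-function of \cite{RA2024},
which is $q(\lambda)=\nu(\lambda)^\tr H_{h_i}\nu(\lambda)$ with
$\nu(\lambda)=P(\lambda)^{-1}w$.

\begin{cor}
For a linear system with quadratic $\bV$ and $h_i$, let $x_e$ be as in
Theorem~\ref{thm:main}, with $P(\lambda_e)$ invertible. Put
$d=(-1)^n\,q'(\lambda_e)\det P(\lambda_e)$. If $d<0$, then $x_e$ is unstable. If $n=2$
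and $d>0$, then $x_e$ is asymptotically stable.
\end{cor}

\begin{proof}
Expanding \eqref{eq:chi} gives $\chi(s)=a^\tr\adj(sE-J)\,Ga$. By the Cauchy--Schwarz
inequality, the coefficient of $s^{n-1}$ is
\[
a^\tr\adj(E)\,Ga=\big(1+p\|b\|_G^2\big)\|a\|_G^2-p\langle a,b\rangle_G^2
\ge\|a\|_G^2>0 .
\]
Differentiating $P(\lambda)\nu(\lambda)=w$ gives $J\nu'(\lambda_e)=-Ga$. Hence
$q'(\lambda_e)=-2a^\tr J^{-1}Ga$, and $\chi(0)=d/2$. If $d<0$, then $\chi$ has a
positive root. If $n=2$ and $d>0$, its only root is negative. Apply
Theorem~\ref{thm:main}(i).
\end{proof}

\begin{rem}
If $m=1$, the second equation of \eqref{eq:implicit} gives
$u^\star=-(L_fh_i+\alpha(h_i))/L_gh_i$ near $x_e$, which does not involve $V$. With a
single input, and under our assumptions, choosing a different CLF may remove such an
equilibrium but cannot change its stability.
\end{rem}

\section{Conclusion}

The stability test of \cite[Theorem~3]{RA2024} does not hold as printed. Under
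Assumptions~\ref{as:disjoint}--\ref{as:smooth}, at a boundary equilibrium
$x_e\neq x_0$ with $L_gh_i\neq0$, a correct test follows from one differentiation of
the implicit closed loop \eqref{eq:implicit} along the boundary. It decides stability
unless the rightmost root of $\chi$ is on the imaginary axis, in which case the data
of the test are in general insufficient. The intended quadratic form test is valid
when $G(x_e)>0$, once the form is weighted by $G^{-1}$ and, for instability, is
symmetric.

\begin{thebibliography}{99}

\bibitem{Ames2014}
A.~D. Ames, J.~W. Grizzle, and P.~Tabuada.
Control barrier function based quadratic programs with application to adaptive cruise
control.
In \emph{53rd IEEE Conference on Decision and Control}, pages 6271--6278, 2014.

\bibitem{Chen2024}
Y.~Chen, P.~Mestres, J.~Cort\'es, and E.~Dall'Anese.
Independence of closed-loop equilibria and stability from the choice of control
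barrier function for a given safe set.
arXiv:2409.06808.

\bibitem{Choi2025}
J.~J. Choi, C.~J. Tomlin, S.~Sastry, and K.~Sreenath.
When are safety filters safe? On minimum phase conditions of control barrier
functions.
arXiv:2508.07684.

\bibitem{Khalil}
H.~K. Khalil.
\emph{Nonlinear Systems}, 3rd edition. Prentice Hall, 2002.

\bibitem{Mousavi2026}
S.~S. Mousavi, P.~Mestres, and A.~D. Ames.
Stability analysis in multi-constraint safety filters for linear systems.
arXiv:2606.15942.

\bibitem{RA2024}
M.~F. Reis and A.~P. Aguiar.
On the stability of undesirable equilibria in the quadratic program framework for
safety-critical control.
arXiv:2402.08027.

\bibitem{RAT2021}
M.~F. Reis, A.~P. Aguiar, and P.~Tabuada.
Control barrier function-based quadratic programs introduce undesirable
asymptotically stable equilibria.
\emph{IEEE Control Systems Letters}, 5(2):731--736, 2021. arXiv:2003.07819.

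\bibitem{RCA2025}
M.~F. Reis, J.~P. Carvalho, and A.~P. Aguiar.
A unified stability analysis of safety-critical control using multiple control barrier
functions.
arXiv:2503.15823.

\bibitem{Tan2024}
X.~Tan and D.~V. Dimarogonas.
On the undesired equilibria induced by control barrier function based quadratic
programs.
\emph{Automatica}, 159:111359, 2024.

\bibitem{Vidyasagar}
M.~Vidyasagar.
Decomposition techniques for large-scale systems with nonadditive interactions:
stability and stabilizability.
\emph{IEEE Transactions on Automatic Control}, 25(4):773--779, 1980.

\end{thebibliography}

\end{document}
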